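\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{An elementary proof of consistency for the Bernstein polynomial estimator under likelihood ratio ordering, with application to the ROC curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
{\small
\begin{quotation}
\noindent
{\bf Abstract:} Likelihood ratio ordering expresses the idea that the risk of a disease grows with the value of a biomarker. Under this ordering, Hu, Yuan, Yu and Li estimated the log density ratio of two samples by a Bernstein polynomial. They used empirical process theory to prove consistency of the fitted disease probability, the two distribution functions, the receiver operating characteristic (ROC) curve and its summary statistics. We give a short, elementary proof of all these results, with no additional assumption. The main step is a deterministic inequality: the squared error is at most the approximation error of one Bernstein polynomial plus a multiple of the uniform error of the empirical distribution functions. The only limit theorems needed are Bernstein's approximation theorem and the classical Glivenko--Cantelli theorem, and the convergence obtained is almost sure.

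\vspace{0.3cm}
\noindent
{\bf Keywords:} Bernstein polynomials, Consistency, Likelihood ratio ordering, ROC curve, Youden index.
\end{quotation}
}
\hrule

\section{Introduction}

The ROC curve describes how well a biomarker separates diseased from healthy individuals. Let $F_0$ and $F_1$ be the cumulative distribution functions (cdfs) of the biomarker in the healthy and diseased populations, with densities $f_0$ and $f_1$. A threshold rule with false positive rate $s$ has true positive rate
\[
ROC(s)=1-F_1\big(F_0^{-1}(1-s)\big).
\]
It is often reasonable to suppose that the probability of disease is nondecreasing in the biomarker. This amounts to the monotonicity of $f_1/f_0$, which is called likelihood ratio ordering.

Several estimators make use of this ordering. \citet{DKR} and \citet{WDS} studied the nonparametric maximum likelihood estimator, and \citet{YLQ} maximized a smoothed likelihood. \citet{HYYL} modelled $\log(f_1/f_0)$ by a Bernstein polynomial with ordered coefficients. Their Theorem 1 gives $L_2$ consistency of the fitted disease probability. Their Theorem 2 gives consistency for the two cdfs, the ROC curve, the area under the curve (AUC), the Youden index and the optimal cutoff point.

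The original proof of these theorems is the only one we know. It starts from a Hellinger-type inequality, which contains ratios of the estimated and true probabilities. These ratios need not be monotone. To control them, and the products that arise later, the proof uses the bracketing entropy of monotone functions, Vapnik--Chervonenkis classes, and three applications of a preservation theorem for Glivenko--Cantelli classes. The approximation error is treated by a uniform law of large numbers of its own and a Taylor expansion. The cutoff point requires two further probability arguments, and for the ROC curve the reader is referred to \citet{JP}.

In this paper, we prove both theorems without these tools. We evaluate the log-likelihood at the truth and at the midpoint of the estimator and the truth, and never form their ratio. Each function integrated against the data is then bounded and monotone, so its sampling error is controlled by that of the empirical cdf. The approximation error is bounded directly, because the log-likelihood is Lipschitz in the log density ratio. The estimated cutoff point is an exact maximizer of the difference between the estimated cdfs, so its consistency follows from theirs.

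The ingredients are classical. Averaging a likelihood estimator with the truth is a familiar device; see \citet{Pf}, \citet{BM} and \citet{vdG}. For unsmoothed monotone binary regression, \citet{KR} combine a concavity argument of this kind with bracketing numbers. Our Lemma \ref{lem} is the monotone case of Koksma's inequality \citep[Chapter 2]{KN}, and we also use Pinsker's inequality for two-point distributions; both are proved below. The last step for the cutoff point is the usual argument for maximizers \citep[Section 5.2]{vdV}. From \citet{HYYL} we keep the comparison polynomial and the decomposition of the error in the estimated cdfs. Our contribution is the shorter route through these ingredients and the explicit bound it yields.

Section \ref{main} defines the estimators and states the results, and Section \ref{conclusion} offers some discussion. The conditions are listed in the Appendix. Complete proofs follow it, in Sections \ref{pf-prop}--\ref{pf-thm2}.

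\section{Main results}\label{main}

\subsection{Bernstein polynomial estimator}

Let $X_1,\ldots,X_{n_0}$ and $Y_1,\ldots,Y_{n_1}$ be random samples from $F_0$ and $F_1$, which are distributions on $[0,1]$. For almost sure statements, we regard them as initial segments of two i.i.d.\ sequences. Write $\tilde F_0$ and $\tilde F_1$ for their empirical cdfs, $n=n_0+n_1$, $\lambda=n_1/n\in(0,1)$, and
\[
G=(1-\lambda)F_0+\lambda F_1,\qquad \tilde G=(1-\lambda)\tilde F_0+\lambda\tilde F_1 .
\]
With $R=\log(f_1/f_0)$ and $g(t)=\lambda e^t/(1-\lambda+\lambda e^t)$, the probability of disease in the pooled population is
\[
\theta_0=\frac{\lambda f_1}{(1-\lambda)f_0+\lambda f_1}=g(R).
\]
We shall use the identities
\begin{gather}
\lambda\,dF_1=\theta_0\,dG,\qquad (1-\lambda)\,dF_0=(1-\theta_0)\,dG,\label{dens}\\
(\log g)'=1-g,\qquad \{\log(1-g)\}'=-g.\label{link}
\end{gather}

For $N\geq1$, let $B_l(x;N)=\binom Nl x^l(1-x)^{N-l}$ and $P_\beta(x)=\sum_{l=0}^N\beta_lB_l(x;N)$. The model is
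\[
\mathcal B_N=\{g(P_\beta):\beta_0\leq\cdots\leq\beta_N\}.
\]
Since $P_\beta'(x)=N\sum_{l<N}(\beta_{l+1}-\beta_l)B_l(x;N-1)$, ordered coefficients make $P_\beta$ strictly increasing unless they are all equal, in which case $P_\beta\equiv\beta_0$. Thus every member of $\mathcal B_N$ is continuous and nondecreasing, with values in $(0,1)$.

Let $\hat\theta$ be any maximizer over $\mathcal B_N$ of
\begin{equation}\label{lik}
\ell_n(\theta)=\lambda\int\log\theta\,d\tilde F_1+(1-\lambda)\int\log(1-\theta)\,d\tilde F_0,
\end{equation}
and define
\begin{equation}\label{Fhat}
\hat F_0(u)=\frac1{1-\lambda}\int_{[0,u]}(1-\hat\theta)\,d\tilde G,\qquad
\hat F_1(u)=\frac1\lambda\int_{[0,u]}\hat\theta\,d\tilde G .
\end{equation}
These are the maximum empirical likelihood estimators in equations (6) and (7) of \citet{HYYL}, written in integral notation. The following proposition serves only to confirm that all the estimators are well defined.

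\begin{proposition}\label{prop}
(a) Under Conditions A1 and A3, almost surely $\hat\theta$ exists for all large $n$.
(b) Every maximizer satisfies $\int\hat\theta\,d\tilde G=\lambda$. Consequently $\hat F_0$ and $\hat F_1$ are cdfs, and $\hat\theta$ takes the value $\lambda$ in $[0,1]$.
\end{proposition}

\subsection{Estimators of the ROC curve and its summary statistics}

For a cdf $F$ on $[0,1]$, let $F^{-1}(p)=\inf\{x\in[0,1]:F(x)\geq p\}$. The ROC curve and $AUC=\int_0^1ROC(s)\,ds$ are estimated by
\[
\widehat{ROC}(s)=1-\hat F_1\big(\hat F_0^{-1}(1-s)\big),\qquad
\widehat{AUC}=\int_0^1\widehat{ROC}(s)\,ds .
\]
Put $H=F_0-F_1$ and $\hat H=\hat F_0-\hat F_1$. The optimal cutoff point $C$ maximizes $H$, and the Youden index is $J=H(C)$. Their estimators are any solution $\hat C$ of $\hat\theta(\hat C)=\lambda$, and $\hat J=\hat H(\hat C)$.

\subsection{Asymptotic properties}

Let $\|\cdot\|$ be the supremum norm on $[0,1]$, and set
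\[
R_N(x)=\sum_{l=0}^NR(l/N)B_l(x;N),\qquad
D_n=\max\big\{\|\tilde F_0-F_0\|,\ \|\tilde F_1-F_1\|\big\}.
\]
We quote two textbook results. By Bernstein's theorem, $\|R_N-R\|\to0$ as $N\to\infty$ if $R$ is continuous on $[0,1]$ \citep[Theorem 1.1.1]{Lo}. By the Glivenko--Cantelli theorem, $D_n\to0$ almost surely as $n_0,n_1\to\infty$ \citep[Theorem 19.1]{vdV}.

\begin{theorem}\label{thm1}
Under Conditions A1--A3, whenever $\hat\theta$ exists,
\begin{equation}\label{bound}
\int_0^1(\hat\theta-\theta_0)^2\,dG\ \leq\ \|R_N-R\|+4\log(2/\delta)\,D_n .
\end{equation}
In particular, the left-hand side tends to zero almost surely.
\end{theorem}

\begin{theorem}\label{thm2}
Under Conditions A1--A3, the following hold almost surely:
\begin{enumerate}
\item[(a)] $\|\hat F_0-F_0\|\to0$ and $\|\hat F_1-F_1\|\to0$;
\item[(b)] $\|\widehat{ROC}-ROC\|\to0$;
\item[(c)] $\widehat{AUC}\to AUC$;
\item[(d)] $\hat J\to J$ and, if Condition A4 also holds, $\hat C\to C$.
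\end{enumerate}
\end{theorem}

\begin{remark}
These statements contain Theorems 1 and 2 of \citet{HYYL}, which assert convergence in probability. Those authors assume Condition A4 for $\hat J$ as well as for $\hat C$. They also assume $N/n\to0$, which neither their proof nor ours uses.
\end{remark}

\section{Conclusion}\label{conclusion}

We have reduced the consistency of the Bernstein polynomial method to the deterministic inequality \eqref{bound}. Its proof uses only that $\hat\theta$ is nondecreasing and has a log-likelihood nearly as large as that of $\theta_0$. Since it holds for all $N$ at once, the order may depend on the data, provided that it tends to infinity almost surely. We do not claim that \eqref{bound} gives the optimal rate of convergence, and we have not considered limiting distributions.

\section*{Appendix: Regularity Conditions}

The conditions are those of \citet{HYYL}, with $N/n\to0$ omitted from A2.
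\begin{enumerate}
\item[A1] $n\to\infty$ and $n_1/n\to\lambda_*\in(0,1)$.
\item[A2] $N\to\infty$.
\item[A3] On $[0,1]$, the function $\theta_0$ is continuous and nondecreasing, and $\delta\leq\theta_0\leq1-\delta$ for a constant $\delta>0$.
\item[A4] The function $\theta_0$ is strictly increasing in a neighbourhood of $C$.
\end{enumerate}
Condition A3 presupposes that the denominator of $\theta_0$, which is the density of $G$, is positive. The condition says exactly that $R$ is finite, continuous and nondecreasing on $[0,1]$. Under A1 it is therefore immaterial whether it is imposed with $\lambda=n_1/n$ or with $\lambda_*$, and $\delta$ can be chosen independently of $n$. Replacing $\lambda$ by $\lambda_*$ changes $\theta_0$ by $o(1)$ uniformly and $G$ by $o(1)$ in total variation, so the convergence in Theorem \ref{thm1} also holds with either choice.

\bigskip
\setcounter{section}{0}
\setcounter{equation}{0}
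\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\Large Supplementary Material}\end{center}

\section{Proof of Proposition \ref{prop}}\label{pf-prop}

{\bf Part (a)} If $m$ is a median of $F_0$, then $P(X_1>m)>0$ and, by A3, $P(Y_1<m)>0$. Hence, almost surely, the samples eventually contain a pair $Y_j<X_i$. For ordered $\beta\neq0$, the polynomial $P_\beta$ is strictly increasing or a nonzero constant, so
\[
\max\{P_\beta(X_i),-P_\beta(Y_j)\}>0 .
\]
By homogeneity and compactness, this maximum is at least $c|\beta|$ for some $c>0$. As $|\beta|\to\infty$, the joint contribution of $X_i$ and $Y_j$ to $\ell_n(g(P_\beta))$ therefore tends to $-\infty$, while all other terms are negative. So this continuous function attains its maximum on the closed cone of ordered $\beta$.

\medskip\noindent
{\bf Part (b)} Adding $t$ to every coefficient preserves their order and adds $t$ to $P_\beta$. At a maximizer, the derivative of $\ell_n$ in $t$ vanishes. By \eqref{link}, this derivative is $\lambda-\int\hat\theta\,d\tilde G$. The remaining claims follow from \eqref{Fhat} and the intermediate value theorem. \qed

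\section{Proof of Theorem \ref{thm1}}\label{pf-thm1}

\begin{lemma}\label{lem}
If $F$ and $\tilde F$ are cdfs on $[0,1]$ and $h:[0,1]\to\mathbb R$ is monotone, then
\[
\Big|\int h\,d(\tilde F-F)\Big|\leq|h(1)-h(0)|\,\|\tilde F-F\| .
\]
\end{lemma}

\begin{proof}
We may take $h$ nondecreasing, so that $h(x)=h(0)+\int_{h(0)}^{h(1)}I\{h(x)>t\}\,dt$. Each set $\{h>t\}$ has the form $(a,1]$ or $[a,1]$, so its probabilities under $F$ and $\tilde F$ differ by at most $\|\tilde F-F\|$. Integrate over $t$.
\end{proof}

Let $\bar\theta=(\hat\theta+\theta_0)/2$, and let $\ell$ be \eqref{lik} with $F_0,F_1$ in place of $\tilde F_0,\tilde F_1$.

\medskip\noindent
{\bf Step 1.} Since $R$ is nondecreasing, $g(R_N)\in\mathcal B_N$. By \eqref{link}, the functions $\log g$ and $\log(1-g)$ are $1$-Lipschitz. Hence $\ell_n(\hat\theta)\geq\ell_n(g(R_N))\geq\ell_n(\theta_0)-\|R_N-R\|$. As $\ell_n$ is concave,
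\[
\ell_n(\theta_0)-\ell_n(\bar\theta)\leq\tfrac12\|R_N-R\| .
\]

\noindent
{\bf Step 2.} For $\theta=\theta_0$ and for $\theta=\bar\theta$, the functions $\log\theta$ and $\log(1-\theta)$ are monotone with values in $[\log(\delta/2),0]$. Lemma \ref{lem} gives $|\ell_n(\theta)-\ell(\theta)|\leq\log(2/\delta)D_n$ in both cases, so
\begin{equation}\label{upper}
\ell(\theta_0)-\ell(\bar\theta)\leq\tfrac12\|R_N-R\|+2\log(2/\delta)D_n .
\end{equation}

\noindent
{\bf Step 3.} For $p,q\in(0,1)$, the bound $t(1-t)\leq1/4$ gives Pinsker's inequality
\[
p\log\frac pq+(1-p)\log\frac{1-p}{1-q}=\int_p^q\frac{t-p}{t(1-t)}\,dt\geq2(q-p)^2 .
\]
Take $p=\theta_0(x)$ and $q=\bar\theta(x)$, and integrate with respect to $G$. By \eqref{dens}, the result is
\[
\ell(\theta_0)-\ell(\bar\theta)\geq\tfrac12\int(\hat\theta-\theta_0)^2\,dG .
\]
Together with \eqref{upper}, this proves \eqref{bound}. The right-hand side of \eqref{bound} tends to zero almost surely, by the theorems of Bernstein and Glivenko--Cantelli. \qed

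\section{Proof of Theorem \ref{thm2}}\label{pf-thm2}

We work on the event of probability one on which $D_n\to0$ and $\hat\theta$ eventually exists. Note that $\|\tilde G-G\|\leq D_n$.

\medskip\noindent
{\bf Part (a)} By \eqref{dens} and \eqref{Fhat},
\[
(1-\lambda)\{\hat F_0(u)-F_0(u)\}
=\int(1-\hat\theta)I_{[0,u]}\,d(\tilde G-G)+\int_{[0,u]}(\theta_0-\hat\theta)\,dG .
\]
The first integrand is nonincreasing with values in $[0,1]$. Lemma \ref{lem}, the Cauchy--Schwarz inequality and \eqref{bound} give
\[
(1-\lambda)\|\hat F_0-F_0\|\leq D_n+\Big\{\int(\hat\theta-\theta_0)^2\,dG\Big\}^{1/2}\to0 .
\]
Both claims now follow from A1 and $\lambda(\hat F_1-F_1)=(\tilde G-G)-(1-\lambda)(\hat F_0-F_0)$.

\medskip\noindent
{\bf Part (b)} For $s\in[0,1]$, put $u=F_0^{-1}(1-s)$ and $\hat u=\hat F_0^{-1}(1-s)$. Then
\[
\hat F_0(\hat u-)\leq1-s\leq\hat F_0(\hat u).
\]
Since $F_0$ is continuous, the middle term equals $F_0(u)$, and both outer terms are within $\|\hat F_0-F_0\|$ of $F_0(\hat u)$. Thus $|F_0(\hat u)-F_0(u)|\leq\|\hat F_0-F_0\|$. As $f_1\leq e^{R(1)}f_0$, we obtain
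\[
|\widehat{ROC}(s)-ROC(s)|=|\hat F_1(\hat u)-F_1(u)|\leq\|\hat F_1-F_1\|+e^{R(1)}\|\hat F_0-F_0\| .
\]
This bound does not depend on $s$, and it tends to zero by Part (a).

\medskip\noindent
{\bf Part (c)} We have $|\widehat{AUC}-AUC|\leq\|\widehat{ROC}-ROC\|\to0$.

\medskip\noindent
{\bf Part (d)} By \eqref{dens} and \eqref{Fhat},
\[
\lambda(1-\lambda)\hat H(u)=\int_{[0,u]}(\lambda-\hat\theta)\,d\tilde G,\qquad
\lambda(1-\lambda)H(u)=\int_{[0,u]}(\lambda-\theta_0)\,dG .
\]
The function $\lambda-\hat\theta$ is nonnegative up to $\hat C$ and nonpositive afterwards, so $\hat C$ maximizes $\hat H$. By Part (a),
\[
|\hat J-J|=|\max\hat H-\max H|\leq\|\hat H-H\|\to0 .
\]
Also $|H(\hat C)-\hat J|\leq\|\hat H-H\|$, so $H(\hat C)\to J$. Since $H$ is continuous, every limit point of $\hat C$ maximizes $H$.

Finally, $\{\theta_0=\lambda\}$ is a nonempty closed interval, by A3 and $\int\theta_0\,dG=\lambda$. As $G$ has a positive density, $H$ is strictly increasing before this interval, constant on it, and strictly decreasing after it. The interval is thus the set of maximizers of $H$, and A4 reduces it to $\{C\}$. Hence $\hat C\to C$. \qed

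\end{document}
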